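# The Iterated-Logarithm Barrier for Compressed Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed maximum likelihood (CML) selects the distribution that makes a compressed sample most probable. Hao and Orlitsky gave a compressor with which CML learns every class over $\{1,\dots,N\}$ of crossing number $s$ to $\ell_1$-error $\varepsilon$, using $\mathcal O(s\log(N)/\varepsilon^3)$ samples when $N\ge s/\varepsilon$. We show that $\log N$ can be reduced to the iterated logarithm $\log^*N$, and no further. For $\varepsilon\le1/50$ and $N$ sufficiently large in terms of $s$ and $\varepsilon$, the best randomized compressor serving all these classes needs $\Theta(s\log^*(N)/\varepsilon)$ samples, with absolute constants. Over a continuous domain, no such compressor exists at any sample size, even for $s=1$.

## 1. Introduction

Maximum likelihood (ML) can be defeated by a wrong model that places a spike on one observation (Kiefer & Wolfowitz, 1956). A natural remedy is to coarsen the data before computing the likelihood. This paper determines how far the remedy goes for structured univariate distributions on large domains.

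The *crossing number* of a class $\mathcal P$ is the largest number of sign changes of $p-q$ over $p,q\in\mathcal P$, with zeros ignored. If it is at most $s$, minimum-distance estimation achieves $\ell_1$-error $\varepsilon$ from $\mathcal O(s/\varepsilon^2)$ samples, whatever the domain size (Devroye & Lugosi, 2001).

### 1.1. Known Guarantees of CML

Extending an argument of Acharya et al. (2017a), Hao & Orlitsky (2021) showed that CML is accurate if the compressed sample suffices for learning with high confidence and typically takes few values.

Over $[N]:=\{1,\dots,N\}$, their compressor retains $s/\varepsilon$ equally spaced order statistics. For $N\ge s/\varepsilon$, their Theorem 3 shows that $\mathcal O(s\log(N)/\varepsilon^3)$ samples suffice.

Their Theorem 2 has no dependence on the domain. However, it maximizes a *conditional* likelihood, given a partition computed from a second sample of the unknown distribution. This leaves open whether the dependence on $N$ can be removed when one maximizes the probability of the entire compressed sample.

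### 1.2. Universal Compressors

A *compressor* $\varphi$ maps $X^n$ to an output $Y$, possibly using randomness $R$ independent of the sample. The likelihood may average over $R$ or condition on it. The second option is the first applied to $(Y,R)$, so in both cases the compressor is a Markov kernel.

We place no restriction on the output space. Since $[N]^n$ is finite, the kernel has densities $W(y\mid x^n)$ with respect to a common measure. The CML estimator is

$$p_\varphi:=\arg\max_{q\in\mathcal P}L_q(Y),\qquad L_q(y):=\mathbb E_{X^n\sim q}\,W(y\mid X^n).$$

**Definition 1.** A compressor is *$(s,\varepsilon)$-universal* if, for every finite class $\mathcal P$ of crossing number at most $s$,

$$\Pr_{X^n\sim p}\left(\|p_\varphi-p\|_1>\varepsilon\right)\le 1/4,\quad\forall p\in\mathcal P.$$

Let $n^*(N,s,\varepsilon)$ be the least $n$ for which such a compressor exists on $[N]^n$.

Our lower bounds allow the most favorable tie-breaking rule based on $Y$. Our upper bounds hold for every rule.

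The order-statistic compressor is universal, as it knows nothing about the class beyond $s$. Some such restriction is needed, because a compressor tailored to $\mathcal P$ can do all the learning itself.

To see this, take an estimator with error at most $\varepsilon$ with probability $3/4$. Round it to the nearest member of a maximal subset of $\mathcal P$ whose pairwise distances exceed $2\varepsilon$. The output is within $4\varepsilon$ of the truth with probability at least $3/4$. Each member of the subset outputs itself with probability at least $3/4$, so the maximizer gives the observed output at least that probability and lies within $4\varepsilon$ of it. CML thus achieves error $8\varepsilon$ with no additional samples.

## 2. Main Results

### 2.1. Accuracy Limits Information

Hao and Orlitsky's typicality condition says that the compressor reveals little about the sample. Our first result is a partial converse. A universal compressor must reveal an amount that is bounded independently of the domain. The quantity involved is the one underlying approximate max-information (Dwork et al., 2015).

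Define $K:=100n^22^n$ and $\Lambda_n:=8\cdot10^4(K+1)^n$.

**Theorem 1.** *Let a compressor on $[N]^n$ be $(1,\varepsilon)$-universal for some $\varepsilon<1/2$. For any distribution $p$ with $p(1)\ge1/2$ and $X^n\sim p$,*

$$\Pr\left(W(Y\mid X^n)>\Lambda_n L_p(Y)\right)\le0.27.$$

*Proof.* The claim is trivial if $p(1)=1$. Otherwise, write $p=(1-\alpha)\delta_1+\alpha\pi$, where $0<\alpha\le1/2$ and $\pi(1)=0$.

Set $\xi_0:=1$ and draw $\xi_1,\dots,\xi_K$ independently from $\pi$. Let $\rho$ give probability $1-\alpha$ to label $0$ and $\alpha/K$ to each label in $[K]$. For fixed $\xi$, let $\tilde p$ be the law of $\xi_e$ with $e\sim\rho$.

For $u\ge2$, obtain $q_u$ from $\tilde p$ by moving half the mass of every point below $u$ to $u$. Then

$$q_u\ge\tilde p/2,\qquad q_u(u)\ge1/4,\qquad \|q_u-\tilde p\|_1\ge1/2.$$

The difference $q_u-\tilde p$ is nonpositive below $u$ and zero above $u$. For $u<v$, the difference $q_u-q_v$ is nonnegative below $v$ and zero above $v$. Hence $\{\tilde p,q_2,\dots,q_N\}$ has crossing number at most one.

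Draw $A\sim\rho^n$, let $X^n:=\xi_A=(\xi_{A_1},\dots,\xi_{A_n})$, and compress it to $Y$. Given $\xi$, this is a sample from $\tilde p$. By universality, with probability at least $3/4$,

$$L_{q_u}(Y)\le L_{\tilde p}(Y),\quad\forall u\ge2.\tag{1}$$

We cover the terms of $L_{\tilde p}(Y)=\sum_a\rho^n(a)W(Y\mid\xi_a)$ by three categories.

First, consider sequences $a$ sharing a nonzero label with $A$. Fix a position $i$ and a label $e\ne0$. The terms with $a_i=e$ sum to

$$\frac\alpha K\,\mathbb E\,W(Y\mid X')\le\frac{2^n}{K}L_{q_{\xi_e}}(Y),$$

where $X'_i=\xi_e$ and the other coordinates of $X'$ are drawn from $\tilde p$. The inequality uses $q_u\ge\tilde p/2$ and $q_u(u)\ge1/4$. There are at most $n^2$ relevant pairs $(i,e)$, so under (1) this category contributes at most $L_{\tilde p}(Y)/4$.

Second, consider sequences that repeat a nonzero label. Their total probability is at most $n^2/(8K)\le0.001$. As a function of $y$, their contribution therefore integrates to at most $0.001$. It exceeds $L_{\tilde p}(Y)/4$ with probability at most $0.004$.

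Let $Z$ be the sum of the remaining terms. Except with probability $0.254$,

$$Z\ge L_{\tilde p}(Y)/2\ge\rho^n(A)\,W(Y\mid X^n)/2.$$

Given $(A,X^n,Y)$, the values $\xi_e$ at nonzero labels absent from $A$ remain independent draws from $\pi$. Grouping the terms by the positions of their zero labels gives $\mathbb E[Z\mid A,X^n,Y]\le L_p(Y)$. Thus $Z\le200L_p(Y)$ except with probability $0.005$.

Since $A$ has $(K+1)^n$ possible values, $\rho^n(A)\ge(K+1)^{-n}/200$ except with probability $0.005$. Altogether, $W(Y\mid X^n)\le\Lambda_nL_p(Y)$ except with probability $0.264$.

Finally, redrawing the values at repeated nonzero labels turns $X^n$ into a sample from $p$. This changes the probability by at most $0.001$. □

### 2.2. Sample Complexity of CML

Our main result determines the best sample complexity on large domains.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $s\ge1$, $\varepsilon\le1/50$, and $N$ with $\log^*N\ge C(\log(s/\varepsilon)/\varepsilon)^{12}$,*

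$$n^*(N,s,\varepsilon)=\Theta\left(\frac{s\log^*N}{\varepsilon}\right).$$

*The implied constants are absolute. The lower bound already holds when $\log^*N\ge C\log^*(s/\varepsilon)$.*

**Lower bound.** Section 4 combines Theorem 1 with Ramsey's theorem.

Iterated-logarithm lower bounds are known for privately learning thresholds (Bun et al., 2015; Alon et al., 2019), and were recently sharpened by Dharangutte & Sanyal (2026). Related limitations hold for low-information learners (Bassily et al., 2018), including a direct-sum theorem (Nachum et al., 2018). The closest precedent is the Ramsey argument of Livni & Moran (2020) against PAC-Bayes bounds.

Those results assume a privacy or information constraint on an algorithm that outputs a hypothesis. Here we assume only that ML is accurate. Moreover, the output need not be a hypothesis, and its decoding changes with the class.

**Continuous distributions.** Corollary 1 shows that no universal compressor exists over $[0,1]$. Hence the conditioning in Hao and Orlitsky's Theorem 2 cannot be eliminated by choosing a different compressor or taking more samples.

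**Upper bound.** Section 5 replaces each retained order statistic by a point in the range of a block of $k$ consecutive order statistics. This use of interior points follows Bun et al. (2015). The recursion that finds them adapts the TreeLog algorithm of Kaplan et al. (2020), and the shared random thresholds follow Impagliazzo et al. (2022).

The private interior-point algorithm of Cohen et al. (2023), combined with Rogers et al. (2016), gives an information bound of about $(\log^*N)^2/k$ per block. The CML argument needs at most a small multiple of $\varepsilon^2k$, so this route loses a factor of $1/\varepsilon$. We instead show that $k=\mathcal O(\log^*N)$ samples yield an interior point describable in $o(k)$ bits.

For every $N\ge2$, the same compressor also gives

$$n^*(N,s,\varepsilon)=\mathcal O\left(\frac{s\log^*N}{\varepsilon^3}\log\frac{s\log^*N}{\varepsilon}\right).$$

## 3. Preliminaries

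**General notation.** We write $\log$ for the binary logarithm, and $\log^*x$ for the number of applications of $\log$ needed to bring $x$ to at most one. Define $\mathrm{twr}_1(x):=x$ and $\mathrm{twr}_{i+1}(x):=2^{\mathrm{twr}_i(x)}$. A *$\gamma$-cover* of $\mathcal P$ is a class containing a distribution within $\ell_1$-distance $\gamma$ of each member of $\mathcal P$.

**Interval norms.** Let $\|f\|_{\mathcal A_r}$ be the supremum of $\sum_i|f(I_i)|$ over collections of at most $r$ disjoint intervals. It is at most $\|f\|_1$, with equality if $f$ has fewer than $r$ sign changes. We use the following VC inequality (Devroye & Lugosi, 2001; Acharya et al., 2017b).

**Lemma 1.** *There are absolute constants $c,C>0$ such that, for $n\ge Cr/\eta^2$, the empirical distribution $\hat p$ of $X^n\sim p$ satisfies $\Pr(\|\hat p-p\|_{\mathcal A_r}>\eta)\le e^{-cn\eta^2}$.*

**Ramsey's theorem.** We use the bound of Erdős & Rado (1952) in the form given by Alon et al. (2019).

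**Lemma 2.** *Let $v>r\ge2$ and $q\ge2$ be integers. If the $r$-subsets of a set of size at least $\mathrm{twr}_r(3vq\log q)$ are colored with $q$ colors, then some $v$ elements have all their $r$-subsets colored alike.*

## 4. Lower Bound

**Theorem 3.** *There is an absolute constant $C$ such that, for $\varepsilon\le1/50$ and $N\ge2s$, every $(s,\varepsilon)$-universal compressor on $[N]^n$ satisfies*

$$\frac{2500\,n\varepsilon}{s}+\log^*n\ge\log^*\frac Ns-C.$$

We construct pairs of distributions that no fixed Hilbert-space feature separates on average. Theorem 1 then shows that a universal compressor cannot separate them well enough.

### 4.1. Hard Distributions

For a vector-valued function $F$ on $k$-tuples and a distribution $u$, write $F(u):=\mathbb E_{x\sim u^k}F(x)$. The next lemma is related to the random increasing sequences with indistinguishable subsequences of Jakobsen et al. (2016).

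**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $k\ge1$ and $g\ge k^2$ be integers, and let $D$ be a finite ordered set with*

$$\log^*|D|\ge2k+\log^*g+C_0.$$

*There is a random pair $(u_0,u_1)$ of distributions on $D$, with the support of $u_0$ entirely to the left of that of $u_1$, such that every map $F$ from $D^k$ to the unit ball of a real Hilbert space satisfies*

$$\mathbb E\,\|F(u_0)-F(u_1)\|^2\le64k^2/g.$$

*Proof.* We first find a pair for a given $F$. For a $k$-set $A$, let $\bar F_A$ be the average of $F$ over the orderings of $A$.

Color each $2k$-set by the array of integers $\lfloor g\langle\bar F_A,\bar F_B\rangle\rfloor$, where its $k$-subsets $A,B$ are indexed by their positions. There are at most $(2g+1)^{16^k}$ colors. For large $C_0$, Lemma 2 provides a monochromatic set of size $2g^2+k$.

Divide its first $2g^2$ elements into consecutive groups $B_1,\dots,B_{2g}$ of size $g$. If two pairs $(A,B)$ of $k$-sets within these groups have the same order pattern, their inner products differ by at most $1/g$. Indeed, the last $k$ elements can pad either union to size $2k$.

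For a $k$-set $I\subseteq[2g]$, let $m_I$ be the average of $\bar F_A$ over sets $A$ with one element in each $B_i$, $i\in I$. Suppose $I'$ replaces $i\in I$ by $i'\notin I$, with no element of $I$ between them.

For $x\in B_i\cup B_{i'}$, let $G_x$ be the average of $\bar F_{T\cup\{x\}}$ over the choices $T$ from the other $k-1$ groups. When $x<x'$, the order pattern of $(T\cup\{x\},T'\cup\{x'\})$ depends only on $T$ and $T'$. Hence some $c\in[-1,1]$ satisfies

$$|\langle G_x,G_{x'}\rangle-c|\le1/g,\quad\forall x\ne x'.$$

Now $m_I-m_{I'}=\sum_x\pm G_x/g$, and the signs sum to zero. Subtracting $c$ from every inner product gives

$$\|m_I-m_{I'}\|^2\le\frac1{g^2}\left(4g^2\cdot\frac1g+2g\cdot2\right)=\frac8g.$$

At most $k$ such replacements turn any $I$ into $[k]$.

Let $u_0$ be uniform on the first $g$ groups and $u_1$ on the last $g$. Under either distribution, $k$ draws hit distinct groups except with probability $k^2/(2g)$. Given that they hit the distinct groups $I$, the mean of $F$ is $m_I$. Therefore,

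$$\|F(u_i)-m_{[k]}\|\le k\sqrt{8/g}+k^2/g\le4k/\sqrt g,\quad i=0,1.$$

This proves the bound for a pair depending on $F$.

The quantity $\|F(u_0)-F(u_1)\|^2$ is linear in the Gram matrix of $F$. These matrices form a compact convex set, and there are finitely many pairs of uniform distributions on subsets of $D$. The minimax theorem yields one random pair that works for all $F$. □

### 4.2. Proof of Theorem 3

Set

$$b:=\lceil s/2\rceil,\qquad\alpha:=25\varepsilon,\qquad k:=\lceil25n\alpha/b\rceil,\qquad g:=10^6k^2\Lambda_n.$$

Choose disjoint intervals $D_1,\dots,D_b\subseteq\{2,\dots,N\}$, each of length $\lfloor(N-1)/b\rfloor\ge N/(4s)$.

We have $2k\le2500n\varepsilon/s+2$ and $\log^*g\le\log^*n+\mathcal O(1)$. If the theorem's inequality fails for a sufficiently large $C$, Lemma 3 therefore applies to each $D_j$. Draw the pairs $(u_{j,0},u_{j,1})$ independently, and define

$$p_\sigma:=(1-\alpha)\delta_1+\frac\alpha b\sum_{j=1}^bu_{j,\sigma_j},\qquad\sigma\in\{0,1\}^b.$$

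This class has crossing number at most $2b-1\le s$. Call two members *neighbors* if their indices differ in one coordinate.

**Neighbors must be distinguishable.** Each differing coordinate contributes $50\varepsilon/b$ to the $\ell_1$-distance. An estimate with error at most $\varepsilon$ is thus wrong in at most a $0.02$ fraction of the coordinates. By universality, the expected fraction of wrong coordinates is at most $0.27$.

A test between two equally likely laws at total variation distance $d$ errs with probability at least $(1-d)/2$. Take $\sigma$ uniform and apply this to each coordinate, given the others. For every realization of the pairs, the average total variation distance between the output laws of neighbors is at least $0.46$.

**Neighbors are hard to distinguish.** Fix $j$, the other coordinates of $\sigma$, and the pairs in the other intervals. Write $p_0,p_1$ for the two neighbors and $u_0,u_1$ for the pair in $D_j$.

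Generate $X^n\sim p_i$ as follows. Draw $U\sim u_i^k$, and independently mark each of the $n$ positions with probability $\alpha/b$. Fill the unmarked positions from $p_i$ conditioned on the complement of $D_j$. If the number $J$ of marks is at most $k$, fill the marked positions with $U_1,\dots,U_J$. Otherwise, use fresh draws from $u_i$.

By Markov's inequality, $\Pr(J>k)\le0.04$. For $x\in D_j^k$, define

$$V(y\mid x):=\mathbb E\left[W(y\mid X^n)\mathbb 1_{J\le k}\,\middle|\,U=x\right].$$

This function does not depend on $(u_0,u_1)$, and it integrates to at most one over $y$.

Given $(U,X^n)$, the event $V(Y\mid U)>25W(Y\mid X^n)$ has probability at most $\int V(y\mid U)\,dy/25\le0.04$. Combining this with Theorem 1, under $p_0$,

$$\Pr\left(J\le k,\ V(Y\mid U)>25\Lambda_nL_{p_0}(Y)\right)\le0.31.\tag{2}$$

Let $F(x)$ be the indicator of $\{(y,r):0<r<V(y\mid x)\}$. It lies in the unit ball of $L_2(dy\,dr)$. Put $f_i:=F(u_i)$, so that $\int f_i(y,r)\,dr$ is the part of $L_{p_i}(y)$ arising from $J\le k$. Then

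$$\int(L_{p_0}-L_{p_1})_+\le0.04+\iint(f_0-f_1)_+.$$

The region $\{0<r\le25\Lambda_nL_{p_0}(y)\}$ has measure $25\Lambda_n$. Outside it, $f_0$ integrates to at most $0.31$ by (2). Inside it, we apply Cauchy–Schwarz. Consequently,

$$\int(L_{p_0}-L_{p_1})_+\le0.35+5\sqrt{\Lambda_n}\,\|f_0-f_1\|_2.$$

By Lemma 3, the last term has expectation at most $5\sqrt{\Lambda_n}\cdot8k/\sqrt g=0.04$. The expected average distance is thus at most $0.39<0.46$, a contradiction. □

### 4.3. Consequences

Suppose $\log^*N\ge C\log^*(s/\varepsilon)$ for a large constant $C$, and $n\le s\log^*(N)/\varepsilon$. Then $\log^*n\le(\log^*N)/4$ and $\log^*(N/s)\ge\log^*N-\mathcal O(1)$. Theorem 3 gives

$$n\ge\frac{s\log^*N}{5000\,\varepsilon},$$

which proves the lower bound in Theorem 2.

**Corollary 1.** *For every $n$ and every compressor on $[0,1]^n$, there is a finite class of step densities with crossing number one such that, under some member, CML has $\ell_1$-error above $1/50$ with probability above $1/4$.*

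*Proof.* Replace each symbol $i\in[N]$ by a uniform point of $((i-1)/N,i/N]$, and then apply the compressor. The induced map on distributions preserves $\ell_1$-distances and crossing numbers. If the claim failed, we would obtain a $(1,1/50)$-universal compressor on $[N]^n$ for every $N$, contrary to Theorem 3. □

## 5. Upper Bound

Identify the domain with $\{0,\dots,N-1\}$, where $N\ge2$, and write $\ell:=\log^*N$. Let $k\ge\max\{20\ell,5000\}$ be a multiple of ten, and set

$$t:=\lceil16(s+1)/\varepsilon\rceil,\qquad n:=tk,\qquad m:=\lceil k^{2/3}\rceil,\qquad M:=\lceil k^{5/6}\rceil.$$

Note that $m\le M\le0.3k$.

### 5.1. Compressor

Sort the sample and divide it into $t$ consecutive blocks of size $k$. The compressor outputs one point for each block. If the block has a repeated value, it outputs the smallest such value. Otherwise, it performs the reduction and lifting below.

The randomness $R$ consists of independent variables $\kappa_j$ and $\theta_j$ for $0\le j<\ell$. Each $\kappa_j$ is uniform on $\{0.3k+1,\dots,0.6k\}$, and each $\theta_j$ is uniform on $\{m+1,\dots,2m\}$. All blocks use the same $R$.

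**Reduction.** Put $N_0:=N$ and $N_{j+1}:=\lceil\log N_j\rceil$, so that $N_\ell=1$. For $j<\ell$, *tree $j$* is the complete binary tree of depth $N_{j+1}$, with leaves numbered from zero. Identify each node with its interval of leaves.

Let $S_0$ be the block. At level $j$, call a node *crowded* if it contains at least two points of $S_j$, and a *fork* if both its children are crowded. If there is a fork, set $h:=j$ and stop.

Otherwise, the crowded nodes form a path from the root, called the *spine*. Its last node contains exactly two points, which we discard. Every other point receives a new value, the depth of the last spine node containing it. These values are distinct, since a child off the spine contains at most one point. They form $S_{j+1}\subseteq\{0,\dots,N_{j+1}-1\}$.

We regard a surviving point as the same point at every level. As $|S_j|=k-2j\ge0.9k$ and $N_\ell=1$, the process stops at some $h<\ell$.

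**Lifting.** The *pivot* of level $j$ is the $\kappa_j$-th smallest point of $S_j$. For $j=h,\dots,0$, we construct an interval $I_j$ containing the pivot.

At level $h$, take the first fork in a fixed ordering of the nodes. Cut $[0,\infty)$ between its children, and let $I_h$ be the part containing the pivot.

Now suppose $I_{j+1}=[a,b)$, and let $r$ count the points of $S_{j+1}$ that are at least $b$. Write $v_d$ for the spine node of depth $d$ in tree $j$. If some point of $S_{j+1}$ is at least $d$, then $v_d$ exists and

$$S_j\cap v_d=\{\text{the two discarded points}\}\cup\{\text{points with new value at least }d\}.\tag{3}$$

In particular, $v_a$ exists, and $v_b$ exists if $r\ge1$.

Cut $[0,\infty)$ at both ends of $v_a$. If $r\ge\theta_j$, or if the rule below forces it, also cut at both ends of $v_b$; we call this a *split*. Let $I_j$ be the resulting part that contains the pivot.

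At the end, write $I_0=[a,b)$. Output $a$ if the block has a point below $a$, and output $b$ otherwise.

**Forced splits.** Call level $i$ *wide* if $|S_i\setminus I_i|\ge M$. Until the lifting reaches a wide level, force a split whenever $r\ge1$.

At each wide level $i$, choose a new *guide*: the smallest point $z\in S_i\setminus I_i$ minimizing

$$w_i(z):=\sum_{j=1}^i\frac{\mathbb 1\{z\text{ is among the }2m\text{ largest points of }S_j\}}{i-j+1}.$$

Once a guide exists, force a split exactly when the current guide's value in $S_{j+1}$ is at least $b$.

Call a split *irregular* if $r<\theta_j$. The guides keep the output inside the block's range while causing few irregular splits.

**Lemma 4.** *For every block and every $R$, the output lies between the block's minimum and maximum. The number of irregular splits is at most $M+2m\ell(1+\ln\ell)/M$.*

*Proof.* Assume the block has no repeated value. Since $I_{j+1}$ contains its pivot, (3) gives

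$$|S_j\cap v_a|\ge0.3k+2,\qquad |S_j\setminus v_b|\ge0.3k\ \text{ if }r\ge1.\tag{4}$$

Thus, unless level $j$ is wide, $I_j$ lies within $v_a$ and, after a split, is disjoint from $v_b$.

Consider the steps before a wide level is reached. By (3), every point outside $I_{j+1}$ remains outside $I_j$, and each split puts the two discarded points outside as well. Initially, at least two points are outside. Hence at most $M$ splits occur up to the first wide level.

Afterwards, the same observation keeps the guide outside the interval until the next wide level. So $I_0$ contains a point of the block and misses another, which proves the first claim.

The weights $w_i$ sum to at most $2m(1+\ln\ell)$ over $S_i$. Each guide therefore has weight at most $2m(1+\ln\ell)/M$.

When a guide causes an irregular split, it is among the $r<2m$ largest points of $S_{j+1}$. A guide $z$ chosen at level $i$ and used for $d$ steps thus causes at most $d\,w_i(z)$ irregular splits. These durations sum to at most $\ell$. □

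### 5.2. CML Estimator

Write $\varphi_R(X^n)$ for the vector of the $t$ outputs. Given $R$, the estimator is

$$p_\varphi:=\arg\max_{q\in\mathcal P}\ \sum_{x^n:\ \varphi_R(x^n)=\varphi_R(X^n)}\ \prod_{i=1}^nq(x_i).$$

As in Hao and Orlitsky's work, the class only needs a cover with few crossings.

**Theorem 4.** *Let $\varepsilon\le1/2$, let $C_1$ be a sufficiently large absolute constant, and let $k$ be the least multiple of ten satisfying*

$$k\ge C_1\min\left\{\ell+\left(\frac{\log(s/\varepsilon)}{\varepsilon}\right)^{12},\ \frac{\ell\log(s\ell/\varepsilon)}{\varepsilon^2}\right\}.$$

*Suppose $\mathcal P$ has an $(\varepsilon/8)$-cover of crossing number at most $s$. For any $p\in\mathcal P$, with probability at least $0.95$ over $X^n\sim p$ and $R$, every maximizer satisfies $\|p_\varphi-p\|_1\le\varepsilon$.*

Since $n=\mathcal O(sk/\varepsilon)$, this gives both upper bounds in Section 2.2. We prove it by showing that a decoder who knows $p$ and $R$ needs few bits to recover the output.

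### 5.3. Typical Events

Fix a distribution $q$ and $\zeta\in(0,1/2)$. In this subsection, the block consists of $k$ independent draws from $q$. Define

$$\tau:=\zeta/k^3,\qquad\Gamma:=\ln(k/\zeta),\qquad\Delta:=\sqrt{k\Gamma}+1.$$

The spines may vary greatly between blocks. Nevertheless, their nodes belong to small fixed families.

**Lemma 5.** *For each $j<\ell$, there is a family of* heavy *nodes of tree $j$, independent of the block, with at most $1/\tau$ heavy nodes at each depth and at most $1/\tau$ nodes having two heavy children. With probability at least $1-\zeta/2$, both of the following hold.*

- *Every repeated value of the block is a heavy leaf of tree $0$.*
- *If no value repeats, every crowded node at every level $j\le h$ is heavy.*

*Proof.* We recursively define a subset $E_j$ of the original domain, a map $\Psi_j$ from $E_j$ to the leaves of tree $j$, and a set $A_j$ of leaves called *anchors*. Initially, $E_0$ is the whole domain, $\Psi_0$ is the identity, and $A_0$ is empty.

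A node $v$ is heavy if it contains an anchor or $q(\Psi_j^{-1}(v))\ge\tau$. Ancestors of heavy nodes are heavy. A *tip* is a heavy node with no heavy child, and a *junction* is a node with two heavy children.

Let $A_{j+1}$ be the set of depths of junctions. Keep $z\in E_j$ in $E_{j+1}$ if the deepest heavy node containing $\Psi_j(z)$ exists and is not a tip. In that case, let $\Psi_{j+1}(z)$ be its depth.

Let $\beta_j$ count the tips containing no anchor. The tips are disjoint, and each of these removes mass at least $\tau$ from $E_j$. Hence $\sum_j\beta_j\le1/\tau$.

Tree $j$ has at most $|A_j|+\beta_j$ tips and no more junctions than tips. By induction, it has at most $\beta_0+\dots+\beta_j\le1/\tau$ tips. Both size bounds follow.

Consider the event that, for some $j$, two of the draws belong to $E_j$ and have images in a common non-heavy node. Given one draw, the largest non-heavy node containing its image has mass below $\tau$. The event thus has probability at most $\ell\binom k2\tau\le\zeta/2$. Assume it does not occur. The claim about repeated values follows.

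For a block without repeats, we claim that every point $z$ surviving to level $j$ has one of two forms: its value is an anchor, or $z\in E_j$ and its value is $\Psi_j(z)$. This claim implies that every crowded node at level $j$ is heavy.

The claim holds for $j=0$. Suppose it holds at level $j<h$, and let a surviving point $z$ leave the spine at node $v$. The child of $v$ on the spine is crowded, hence heavy.

If the child containing $z$ is also heavy, then $v$ is a junction and the new value is an anchor. Otherwise, the current value is not an anchor, so it equals $\Psi_j(z)$. Its deepest heavy ancestor is $v$, which is not a tip. Therefore $z\in E_{j+1}$, and its new value is $\Psi_{j+1}(z)$. □

Next, we show that the counts $\Phi_j(c):=|S_j\cap[0,c)|$ are predictable.

**Lemma 6.** *There are functions $\mu_j$, independent of the block, such that the following holds with probability at least $1-\zeta/2$. If the block has no repeats, then $|\Phi_j(c)-\mu_j(c)|\le\Delta$ for all $j\le h$ and $c\in\{0,1,\dots,\infty\}$.*

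*Proof.* Let $G_j$ be the set of $k$-tuples without repeats whose reduction reaches level $j$. We may assume it is nonempty.

Delete $d\le k-2j$ points from such a tuple, and run the reduction on the rest. Inductively, at each level below $j$, the smaller set has no fork and its spine is an initial segment of the original spine. Its survivors therefore also survive in the original run, with the same values. At level $j$, exactly $d$ points are missing.

Comparing two tuples through their common coordinates shows that $\Phi_j(c)$ is 1-Lipschitz on $G_j$ in the Hamming distance $d_H$. For distances above $k-2j$, this is immediate from $0\le\Phi_j(c)\le k-2j$.

Extend the count to all $k$-tuples by

$$\bar\Phi_j(x;c):=\min_{x'\in G_j}\left(\Phi_j(x';c)+d_H(x,x')\right).$$

The extension is 1-Lipschitz in $x$, nondecreasing in $c$, constant for $c\ge N_j$, and takes values in $[0,2k]$. Let $\mu_j(c)$ be its mean.

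For fixed $j$ and $c$, McDiarmid's inequality bounds the probability of a deviation above $\sqrt{k\Gamma}$ by $2\zeta^2/k^2$. For each value of $\lfloor\mu_j(c)\rfloor$, apply this to the smallest and largest $c\le N_j$ attaining it. The total failure probability is at most $4\ell(2k+1)\zeta^2/k^2\le\zeta/2$. Monotonicity handles every other $c$ with an additional error of at most one. □

Call a block *typical for $q$* if it satisfies the conclusions of both lemmas. This event does not involve $R$.

**Lemma 7.** *There is a decoder, depending on $q$, $\zeta$, and $R$ but not on the block, with the following property. For every block typical for $q$, the output has a self-delimiting description whose expected length over $R$ is*

$$\mathcal O\left(\Gamma\cdot\min\{\ell,\ k^{5/6}\Gamma\}\right).$$

*Proof.* A repeated value is a heavy leaf and takes $\mathcal O(\Gamma)$ bits to name. Assume there is none. The chosen fork is a junction, so $h$ and $I_h$ also take $\mathcal O(\Gamma)$ bits.

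Given $I_{j+1}=[a,b)$, the decoder predicts $I_j$ as follows.

1. It predicts a split if $k-2(j+1)-\mu_{j+1}(b)\ge\theta_j$.
2. For $v_a$, and for $v_b$ if needed, it takes the node $[c,c')$ of that depth maximizing $\mu_j(c')-\mu_j(c)$.
3. It predicts that the pivot lies below a cut $c$ if $\mu_j(c)\ge\kappa_j$.

The description lists the steps where the prediction is wrong or undefined. For each, it gives the level, whether there is a split, the nodes used, and the chosen part. The nodes are heavy and their depths are known, so each correction takes $\mathcal O(\Gamma)$ bits. One last bit selects the endpoint of $I_0$.

There are at most $\ell$ corrections. It remains to bound their expected number by $\mathcal O(k^{5/6}\Gamma)$. If $m<4\Delta$, then $\Gamma=\Omega(k^{1/3})$ and the bound follows from $\ell\le k$. So assume $m\ge4\Delta$.

Consider a step with no irregular split and with $|r-\theta_j|>\Delta$. By Lemma 6, the first prediction is right.

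By (3) and (4), each node used then contains at least $m+2$ points. Every other node at its depth contains at most one. As node counts are estimated to within $2\Delta$, the second prediction is right too.

The third prediction is right unless $|\Phi_j(c)-\kappa_j|\le\Delta$ for one of the at most four cuts.

For a fixed block, $r$ depends only on the randomness at levels above $j$, so it is independent of $\theta_j$. The cuts may also depend on $\theta_j$, but they are independent of $\kappa_j$. By Lemma 4, the expected number of corrections is at most

$$M+\frac{2m\ell(1+\ln\ell)}M+\ell(2\Delta+1)\left(\frac1m+\frac4{0.3k}\right)=\mathcal O(k^{5/6}\Gamma).\qquad\square$$

### 5.4. Guarantees of CML

We now prove Theorem 4. The division into likely and unlikely outputs follows Theorem 1 of Hao & Orlitsky (2021).

**Typical outputs.** Write $X_i=Q(U_i)$, where $Q$ is the quantile function of $p$ and the $U_i$ are independent and uniform on $[0,1]$. Divide $[0,1]$ into $G:=50n^2$ equal cells.

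Except with probability $0.01$, no cell contains two of the $U_i$. In that case, each block consists of the observations whose $U_i$ lie in some union $J$ of consecutive cells.

There are at most $G^2$ such intervals. Given that a fixed $J$ receives exactly $k$ observations, they are independent draws from $q_J$, the law of $Q(U)$ for $U$ uniform on $J$. Take $\zeta:=0.01/G^2$. By a union bound, with probability at least $0.98$, every block is typical for some $q_J$.

Naming $J$ takes $\mathcal O(\log n)$ bits, and $\Gamma=\mathcal O(\log n)$. By Lemma 7, for each such sample, the whole output has expected description length at most

$$B=\mathcal O\left(t\log n\cdot\min\{\ell,\ k^{5/6}\log n\}\right).$$

By Markov's inequality, with probability at least $0.96$, the output lies in a set of at most $2^{50B+1}$ vectors determined by $p$ and $R$.

**Likely outputs.** For an output $y=(y_1,\dots,y_t)$, let $\nu_y:=t^{-1}\sum_i\delta_{y_i}$. Any threshold divides at most one block, and each $y_i$ lies in its block's range. The distribution functions of $\nu_y$ and $\hat p$ therefore differ by at most $1/t$, and

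$$\|\nu_y-\hat p\|_{\mathcal A_{s+1}}\le2(s+1)/t\le\varepsilon/8.$$

By Lemma 1, there is $\delta=e^{-\Omega(n\varepsilon^2)}$ such that, for every $R$ and every distribution $q$, the output $Y$ of a sample from $q$ satisfies $\|\nu_Y-q\|_{\mathcal A_{s+1}}\le\varepsilon/4$ except with probability $\delta$.

Suppose that, given $R$, the observed $y$ has probability above $\delta$ under $p$. It then has probability above $\delta$ under any maximizer $p_\varphi$. Both distributions must be within $\varepsilon/4$ of $\nu_y$, so $\|p-p_\varphi\|_{\mathcal A_{s+1}}\le\varepsilon/2$.

Let $p'$ and $p'_\varphi$ be their approximations in the cover. Their difference has at most $s$ sign changes, and hence

$$\|p-p_\varphi\|_1\le\frac\varepsilon4+\|p'-p'_\varphi\|_{\mathcal A_{s+1}}\le\frac\varepsilon2+\|p-p_\varphi\|_{\mathcal A_{s+1}}\le\varepsilon.$$

**Unlikely outputs.** The typical outputs of probability at most $\delta$ have total probability at most $2^{50B+1}\delta$. This is below $0.01$ provided that, for a suitable absolute constant $C_2$,

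$$k\varepsilon^2\ge C_2\log n\cdot\min\{\ell,\ k^{5/6}\log n\}.$$

It suffices that $k\ge C_2\ell\log(tk)/\varepsilon^2$, or that $k^{1/12}\ge\sqrt{C_2}\log(tk)/\varepsilon$. For large $C_1$, the former follows from $k\ge C_1\ell\log(s\ell/\varepsilon)/\varepsilon^2$, and the latter from $k\ge C_1(\log(s/\varepsilon)/\varepsilon)^{12}$. One of these holds by the choice of $k$.

**Summary.** The total failure probability is at most $0.04+0.01$. This proves Theorem 4 and completes the proof of Theorem 2. □

## Conclusion

On sufficiently large domains, CML with a compressor serving all classes of crossing number $s$ needs $\Theta(s\log^*(N)/\varepsilon)$ samples. Compression can thus make the dependence on the domain extremely mild, but cannot remove it. The match in all three parameters is proved only in the range of Theorem 2, whose exponent 12 we have not optimized. The upper bound uses randomness shared with the estimator and does not address the cost of maximizing the likelihood.
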